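# Asymptotically Optimal Frame Packing and Application to Multiplexing near the Landau Rate with Partially Known Support

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how many jointly sparse signals can share a cable when most of their common spectrum is known. The answer rests on a packing theorem: every finite Parseval frame with squared norms at most $\delta$ splits into $N$ frames, each with lower bound $(1-\sqrt{N\delta}-40N^{-1/6})^2/N$, whenever the bracket is positive. As $N$ grows, both the threshold $N\delta=1$ and the bound are optimal. We deduce that a compressive multiplexer with any fixed number $N\ge N_0(\varepsilon)$ of channels can operate within a fraction $\varepsilon$ of the Landau rate. Given a known set $J_0$ of frequencies and a large number $m$ of samples with $N|J_0|\le(1-\varepsilon)m$, there are $\pm1$ chips for which a convex program recovers every signal with at most $m^{1-\alpha}$ further frequencies, for any fixed $0<\alpha<1$. The noise gain does not depend on $m$. For a fully known support, $N\ge2$ suffices. No chips give a bounded gain when a constant fraction of the spectrum is unknown. Our proofs establish the existence of the chips but do not construct them efficiently.**

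***Index Terms*—Compressed sensing, compressive multiplexer, joint sparsity, Kadison–Singer problem, partially known support.**

## I. Introduction

The compressive multiplexer (CMUX) [2] modulates $N$ signals by sequences of signs, called chips, and adds them on one cable. Let the columns of $X\in\mathbb C^{n\times N}$ be the spectra of the signals and let $B\in\{\pm1\}^{m\times N}$ contain the chips. The measurements are

$$\mathcal A(X)_t=\sum_{j=1}^N B_{tj}\,(UX)_{tj},\qquad t=1,\dots,m, \tag{1}$$

where $m=n$ and $U=F^*$ is the inverse of the unitary discrete Fourier transform. If $L$ cables are each fed by all channels, then $m=Ln$ and $U$ stacks $L$ copies of $F^*/\sqrt L$.

Besson, Perdios, Wiaux and Thiran [1] proposed this architecture to reduce the cabling of ultrasound probes. There the channels share a row support $J_0\cup J_1$, and $J_0$ is known from the response of the probe. Following Vaswani and Lu [3], they used $J_0$ in the decoder and obtained much better images. Their theorems concern the model $Y=AX$, and leave open how many channels a cable can carry.

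Counting dimensions gives $N|J_0|\le m$, the discrete form of Landau's condition [4]. Published guarantees for random chips [2], [5] and for related random architectures [6], [7] exceed the dimension count by logarithmic factors. For fixed $N$, independent random chips are in fact unstable on long records, even on a known band (Proposition 3). The chips must therefore be designed.

The design leads to a problem about frames: split a Parseval frame with squared norms at most $\delta$ into $N$ classes that all span robustly. Edmonds' theorem [8] gives $N$ spanning classes whenever $N\delta\le1$, but no frame bounds. Marcus, Spielman and Srivastava [9] obtained the *upper* bound $(1+\sqrt{N\delta})^2/N$ for every class. *Lower* bounds follow by repeated halving when $N\delta$ is below a small constant [10]. For $N=2$ they are known when $N\delta<1/2$ [11], [12]. Near the critical density one can extract a *single* frame [13], [14], but this does not control what is left for the other channels. The recent polynomial-time algorithms [15], [16] also lose a constant factor. We know of no earlier dimension-free packing result for general frames with $N\delta>1/2$.

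In Section II we close this gap for large $N$. All classes can simultaneously approach the lower Marchenko–Pastur edge $(1-\sqrt{N\delta})^2/N$ (Theorem 1). In Section III we use this to obtain a CMUX near the Landau rate which also recovers $m^{1-\alpha}$ unknown frequencies (Theorem 2). It needs a large number of channels, but that number does not grow with $m$. We then treat few channels with a fully known support, and prove an obstruction for unknown supports of positive density. Section IV concludes.

## II. Packing a Parseval Frame into Frames

### A. Notation and Known Results

We write $[m]=\{1,\dots,m\}$ and $\bar J$ for the complement of $J$. Given vectors $u_t\in\mathbb C^k$, $t\in[m]$, we put $S_T=\sum_{t\in T}u_tu_t^*$. The vectors form a Parseval frame if $S_{[m]}=I$. The norm of a vector $f$ restricted to $T$ is $\|f\|_T$. The matrix $X_{(J)}$ keeps the rows of $X$ indexed by $J$, and $\|X\|_{2,1}$ is the sum of the Euclidean norms of the rows.

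A real polynomial is *stable* if it has no zero with all variables in the open upper half-plane. It is *multi-affine* if it has degree at most one in each variable. We use the following results.

**(F1)** If $A_t\succeq0$, then $\det(\sum_tz_tA_t)$ is stable or zero. The class of stable or zero polynomials is closed under products, real shifts, and setting a variable to a real value [9]. It is also closed under $1\pm\partial_v$ for a direction $v\ge0$. Indeed, $\partial_vp/p$ has nonpositive imaginary part on the upper half-planes, so it is constant if it takes a real value there.

**(F2)** A stable multi-affine polynomial satisfies $\partial_ip\,\partial_jp\ge p\,\partial_i\partial_jp$ at every real point [18].

**(F3)** Let $v_1,\dots,v_m$ be independent, finitely supported random vectors. Then $\chi(x)=\mathbb E\det(xI-\sum_tv_tv_t^*)$ is real-rooted and equals
$$\prod_t(1-\partial_{z_t})\det\Big(xI+\sum_tz_t\,\mathbb Ev_tv_t^*\Big)\Big|_{z=0}.$$
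For some outcome, the smallest eigenvalue of $\sum_tv_tv_t^*$ is at least the smallest root of $\chi$ [9], [17]. This conclusion extends to $D+\sum_tv_tv_t^*$ for a fixed Hermitian $D$, because $D+cI$ is a sum of deterministic rank-one terms for large $c$.

**(F4)** A Parseval frame with $\|u_t\|^2\le\delta$ splits into two classes with $S_T\preceq(2^{-1/2}+\sqrt\delta)^2I$ [9].

We first recall the halving argument of [10].

**Lemma 1.** *Let $(u_t)$ be a Parseval frame with $\|u_t\|^2\le\delta$, and let $M$ be a power of two with $28\sqrt{M\delta}\le1$. There is a partition into $M$ classes $E$ with*
$$\frac{1-14\sqrt{M\delta}}{M}\,I\preceq S_E\preceq\frac2M\,I.$$

*Proof.* Suppose a class $E$ at depth $i<\log_2M$ has $S_E\succeq2^{-i-1}I$. Apply (F4) to the Parseval frame $(S_E^{-1/2}u_t)_{t\in E}$. The frame operators of both halves lie between $(1-\epsilon_i)S_E/2$ and $(1+\epsilon_i)S_E/2$, where $\epsilon_i=4\sqrt{2^{i+1}\delta}$. Since $\sum_i\epsilon_i\le14\sqrt{M\delta}\le1/2$, the induction continues and gives both bounds. □

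### B. Splitting Two Frames at Once

The next lemma extracts a nearly critical subframe from one frame while removing little from a second frame. The point is that, as $\delta_2\to0$, the second frame loses only about $\tau$ in *every* direction.

**Lemma 2.** *Let $(a_t)_{t\in[m]}$ and $(b_t)_{t\in[m]}$ be Parseval frames of two spaces, with $\|a_t\|^2\le\delta_1$ and $\|b_t\|^2\le\delta_2$. Let $0<\eta<1$ and $\delta_1<\tau\le(1-\eta)^2$. There is a set $T$ such that*
$$\sum_{t\in T}a_ta_t^*\succeq(\sqrt\tau-\sqrt{\delta_1})^2I,\qquad \sum_{t\notin T}b_tb_t^*\succeq\Big(1-\frac{\tau}{(1-\eta)^2}-\frac{\delta_2}{\eta^2}\Big)I. \tag{2}$$

The proof uses the barrier method of [9]. Refinements for two-valued choices appear in [11], [19]. Here each frame has its own variables, and the two barriers are kept at different heights.

*Proof.* Define
$$A=\frac{\sqrt{\delta_1}}{\sqrt\tau-\sqrt{\delta_1}},\quad \theta=\frac{\tau}{(1+A)(1-\eta)},\quad d_1=\theta\eta,\quad d_2=\frac{\theta A}{1-\eta}.$$
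Then $\theta+d_2\le\tau/(1-\eta)^2\le1$. Hence $\kappa=\theta(1-\theta)-d_1d_2$ lies in $[0,\theta]$. Moreover,
$$\theta\Big(\frac{\eta^2}{d_1}+\frac A{d_2}\Big)=1. \tag{3}$$

Let $\xi_t$ be independent Bernoulli variables of mean $\theta$. Start from
$$p_0(z,w)=\det\Big(\sum_tz_ta_ta_t^*\Big)\det\Big(\sum_tw_tb_tb_t^*\Big).$$
Obtain $p_t$ from $p_{t-1}$ by substituting
$$z_t\mapsto z_t+d_1+(\xi_t-\theta),\qquad w_t\mapsto w_t+d_2-(\xi_t-\theta)$$
and taking the expectation. On multi-affine polynomials this is the operator $1+\theta\partial_{z_t}+(1-\theta)\partial_{w_t}$ followed by a real shift. By (F1), every $p_t$ is multi-affine, and stable unless it is zero.

Let $\mathcal O$ be the orthant where all $z_i\ge\delta_1/A$ and all $w_i\ge\delta_2/\eta^2$. We claim that throughout $\mathcal O$,
$$p_t>0,\qquad \partial_{z_i}\log p_t\le A,\qquad\partial_{w_i}\log p_t\le\eta^2\qquad(i>t). \tag{4}$$
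For $t=0$, we have $\partial_{z_i}\log p_0=a_i^*(\sum_tz_ta_ta_t^*)^{-1}a_i\le A$, and likewise for $w_i$.

Assume (4) for $p=p_{t-1}$. Write $z,w$ for $z_t,w_t$, and put
$$\Phi=\frac{\partial_zp}p,\qquad\Psi=\frac{\partial_wp}p,\qquad\Gamma=\frac{\partial_z\partial_wp}p,\qquad c=\Phi\Psi-\Gamma=-\partial_z\partial_w\log p.$$
Positivity on $\mathcal O$ gives $\Phi,\Psi,\Gamma\ge0$ there. With (F2), this yields $0\le c\le\Phi\Psi$. Expanding the expectation gives
$$p_t=\varphi\,p,\qquad\varphi=1+d_1\Phi+d_2\Psi-\kappa\Gamma.$$
Since $\kappa\Gamma\le\theta\eta^2\Phi\le d_1\Phi$, we have $\varphi\ge1$. It remains to prove $\partial_y\varphi\le0$ for every variable $y$ other than $z$ and $w$.

By (F2), we may write $\partial_y\Phi=-\zeta_1^2$ and $\partial_y\Psi=-\zeta_2^2$ with $\zeta_1,\zeta_2\ge0$. Increasing $y$ by $h$ multiplies $p$ by $1+hg$, where $g=\partial_y\log p$. It therefore changes $c$ into
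$$c+\lambda\,\partial_yc+\lambda^2\zeta_1^2\zeta_2^2,\qquad\lambda=\frac h{1+hg}.$$
By (F2) this is nonnegative whenever $1+hg\ne0$, and by continuity for every real $\lambda$. Thus $|\partial_yc|\le2\sqrt c\,\zeta_1\zeta_2$, and
$$-\partial_y\Gamma=\Psi\zeta_1^2+\Phi\zeta_2^2+\partial_yc\le(\sqrt\Psi\,\zeta_1+\sqrt\Phi\,\zeta_2)^2\le(\eta\zeta_1+\sqrt A\,\zeta_2)^2.$$
The Cauchy–Schwarz inequality and (3) now give
$$-\partial_y\varphi\ge d_1\zeta_1^2+d_2\zeta_2^2-\theta(\eta\zeta_1+\sqrt A\,\zeta_2)^2\ge0.$$
This proves (4).

Let $T=\{t:\xi_t=1\}$, $x_1=\theta-d_1-\delta_1/A$ and $x_2=1-\theta-d_2-\delta_2/\eta^2$. Evaluate $p_m$ at the corner of $\mathcal O$ with all coordinates increased by $h\ge0$. This gives
$$\mathbb E\det\Big(hI+\Big(\sum_{t\in T}a_ta_t^*-x_1I\Big)\oplus\Big(\sum_{t\notin T}b_tb_t^*-x_2I\Big)\Big)>0.$$
So the expected characteristic polynomial of the direct sum has no nonpositive root. Apply (F3) with $v_t=a_t\oplus0$ if $\xi_t=1$, and $v_t=0\oplus b_t$ otherwise. For some $T$, both blocks are positive definite. Finally,
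$$x_1=\frac\tau{1+A}-\frac{\delta_1}A=(\sqrt\tau-\sqrt{\delta_1})^2,$$
and $x_2$ is at least the second constant in (2). □

### C. The Packing Theorem

We can now prove the main result of this section.

**Theorem 1** (Frame packing). *Let $(u_t)_{t\in[m]}$ be a Parseval frame of $\mathbb C^k$ with $\|u_t\|^2\le\delta$. Let $N$ be a positive integer such that*
$$\lambda=1-\sqrt{N\delta}-40N^{-1/6}>0.$$
*There is a partition $T_1,\dots,T_N$ of $[m]$ with*
$$S_{T_j}\succeq\frac{\lambda^2}N\,I,\qquad j=1,\dots,N. \tag{5}$$

*Proof.* Put $\eta=N^{-1/6}<1/40$ and $\mu=(1-24\eta)/N$. Then $\sqrt\mu-\sqrt\delta\ge\lambda/\sqrt N$. Let $M$ be the power of two with $\eta^{-3}\le M<2\eta^{-3}$. We extract $M$ classes per round, so that the term $\delta_2/\eta^2$ in (2) is paid only once per $M$ classes.

Suppose the unused set $W$ satisfies $S_W\succeq\sigma I$ with $\sigma\ge\eta$. The vectors $b_t=S_W^{-1/2}u_t$, $t\in W$, form a Parseval frame with squared norms at most $\delta_2=\delta/\sigma$. Since $M\delta_2\le2\eta^2$, Lemma 1 splits $W$ into $E_1,\dots,E_M$ with
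$$G_i=\sum_{t\in E_i}b_tb_t^*\succeq\frac{1-20\eta}M\,I.$$
For $t\in E_i$, let $a_t$ be $G_i^{-1/2}b_t$, placed in the $i$th summand of $(\mathbb C^k)^M$. These vectors form a Parseval frame with squared norms at most $\delta_1=\omega\delta$, where
$$\omega=\frac M{(1-20\eta)\sigma}.$$

Apply Lemma 2 with $\tau=\omega\mu$. This is allowed because $\delta_1<\tau\le4\eta^2\le(1-\eta)^2$. The first bound in (2) gives, for every $i$,
$$S_{T\cap E_i}\succeq\omega(\sqrt\mu-\sqrt\delta)^2\,S_W^{1/2}G_iS_W^{1/2}\succeq(\sqrt\mu-\sqrt\delta)^2I.$$
We have found $M$ disjoint classes satisfying (5).

The second bound in (2) gives $S_{W\setminus T}\succeq(1-\Delta/\sigma)S_W$, where
$$\Delta=\frac{M\mu}{(1-20\eta)(1-\eta)^2}+\frac\delta{\eta^2}\le\Big(\frac{1-24\eta}{1-22\eta}+\eta\Big)\frac MN\le(1-\eta)\frac MN.$$
As $\Delta\le2\eta^3\le\sigma$, we obtain $S_{W\setminus T}\succeq(\sigma-\Delta)I$.

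Start with $W=[m]$ and $\sigma=1$. After fewer than $N/M$ rounds we still have $\sigma\ge\eta$. Hence $\lceil N/M\rceil$ rounds can be completed. Keep $N$ of the classes and add all remaining indices to any one of them. □

For example, suppose that every edge of a connected graph has effective resistance at most $\delta$. Theorem 1 splits the edges into $N$ subgraphs whose Laplacians each dominate $\lambda^2/N$ times the original Laplacian. This is a spectral counterpart of packing spanning trees.

### D. Optimality

If all squared norms equal $\delta$, then $m=k/\delta$, so at most $1/\delta$ classes can span. The threshold of Theorem 1 is thus asymptotically optimal. The frame bound is too.

**Proposition 1.** *Let $N\ge4$ and $0<\delta<1/N$. There is a Parseval frame with $\|u_t\|^2\le\delta$ for which every partition into $N$ classes has a class with*
$$\lambda_{\min}(S_T)\le\frac{(1-\sqrt{N\delta}+5N^{-1/2})^2}N.$$

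*Proof.* Put $\sqrt{\delta'}=\sqrt\delta\,(1-\sqrt\delta)$. Let $G$ be an $m\times k$ matrix with independent $\mathcal N(0,1/m)$ entries, where $m\to\infty$, $N$ divides $m$, and $k/m\to\delta'$. With probability tending to one, all its rows $g_t$ have squared norm $\delta'+o(1)$, and $G^*G\succeq(1-\sqrt{\delta'}-o(1))^2I$ [20]. The Parseval frame $u_t=(G^*G)^{-1/2}g_t$ then has $\|u_t\|^2\le\delta$.

For $|T|=m/N$, let $G_T$ consist of the rows in $T$. The average of a fixed Lipschitz function over the singular values of $G_T$ is $O(1/m)$-Lipschitz in the underlying standard Gaussians. Any fixed deviation has probability at most $2e^{-cm^2}$. The Marchenko–Pastur law [20] therefore holds for all such $T$ simultaneously, and
$$\sqrt{N\lambda_{\min}(S_T)}\le\frac{1-\sqrt{N\delta'}}{1-\sqrt{\delta'}}+o(1)\le1-\sqrt{N\delta}+4\sqrt\delta+o(1).$$
Every partition has a class contained in one of these sets. □

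## III. Multiplexing with Partially Known Support

### A. Proposed Approach

Let $U\in\mathbb C^{m\times n}$ have orthonormal columns and entries of modulus $m^{-1/2}$. This includes both architectures described after (1). Given $y=\mathcal A(X)+\mathrm{noise}$, with noise of norm at most $\nu$, we use the mixed-norm form of the decoder of [3]:
$$\min_Z\|Z_{(\bar J_0)}\|_{2,1}\quad\text{subject to}\quad\|\mathcal A(Z)-y\|_2\le\nu. \tag{6}$$

**Theorem 2** (Multiplexing near the Landau rate). *For every $\varepsilon\in(0,1)$ there is $N_0(\varepsilon)$ with the following property. Let $N\ge N_0(\varepsilon)$, $\alpha\in(0,1)$ and $m\ge m_0(N,\alpha)$. Let $J_0$ be any nonempty set with*
$$\rho=N|J_0|/m\le1-\varepsilon.$$
*There are chips $B\in\{\pm1\}^{m\times N}$, independent of the signal, such that:*

*(a) Every $X$ supported on $J_0$ satisfies $\|\mathcal A(X)\|_2\ge(1-\varepsilon)(1-\sqrt\rho)\|X\|_F$.*

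*(b) For every $X\in\mathbb C^{n\times N}$ and every $J=J_0\cup J_1$ with $|J_1|\le m^{1-\alpha}$, every solution $\hat X$ of (6) satisfies*
$$\|\hat X-X\|_F\le4(2N)^{16/\alpha}\,\nu+m^{-(1-\alpha)/2}\|X_{(\bar J)}\|_{2,1}. \tag{7}$$

In particular, noiseless recovery is exact when $X$ is supported on $J$. Up to the factor $1-\varepsilon$, the bound in (a) is the limiting smallest singular value of a normalized Gaussian matrix of the same aspect ratio.

The chips will be rows of a Hadamard matrix. Each sample then observes one of several orthogonal mixtures of the channels, and joint sparsity ensures that the mixtures are supported on the same set. Theorem 1 shares out most samples among the mixtures. A small reserve handles the unknown frequencies.

Below, $u_t^*$ is the $t$th row of $U$ restricted to the columns in $J_0$. These vectors form a Parseval frame with $\|u_t\|^2=\delta=|J_0|/m$.

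### B. A Reserve for the Unknown Frequencies

Call a random subset $R$ of $W$ *hitting in $W$* if
$$\mathbb P(R\cap E=\emptyset)\le(1-1/N)^{|E|}\qquad\text{for all }E\subset W.$$
An independent sample of density $1/N$ is hitting, but it may contain almost all the energy of some signal supported on $J_0$. The next lemma removes this defect. Its proof is a Doob transform by a determinant.

**Lemma 3.** *If $N>4$ and $\delta\le1/N$, there is a random set $R$, hitting in $[m]$, which always satisfies $S_R\preceq(4/N)I$.*

*Proof.* Put $H(w)=\sum_tw_tu_tu_t^*-(1-4/N)I$ and $h=\det H$. Let $\mathcal K=\{w\in[0,1]^m:H(w)\succeq0\}$. For $E\subset[m]$, define
$$\phi_E(w)=h(w\vee1_E)\prod_{t\in E}w_t,$$
where $\vee$ is the coordinatewise maximum. Both $h$ and $\phi_E$ are multi-affine and nonnegative on $\mathcal K$.

Start with all $w_t=1-2/N$ and visit the coordinates in order. At coordinate $t$, let $w^+$ raise $w_t$ to $1$, and let $w^-$ lower it as far as $\mathcal K$ allows. Write $w=qw^++(1-q)w^-$. Move to $w^+$ or $w^-$ with respective probabilities
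$$\frac{q\,h(w^+)}{h(w)},\qquad\frac{(1-q)\,h(w^-)}{h(w)}.$$
The value of $h$ stays positive, so a move to $w^-$ can occur only if $w_t^-=0$. The final point is therefore $1_{\bar R}$ for a set $R$, and $H(1_{\bar R})\succeq0$ gives $S_R\preceq(4/N)I$.

Since $\phi_E(w^-)\ge0$, the ratio $\phi_E/h$ is a supermartingale. Its final value is the indicator of $R\cap E=\emptyset$. By Hadamard's inequality, its initial value is
$$(1-2/N)^{|E|}\det(I+S_E)\le\big((1-2/N)(1+\delta)\big)^{|E|}\le(1-1/N)^{|E|}.\qquad\square$$

Set $s=16m^{1-\alpha}$ and
$$\mathcal C=\{Ux:\ \|x\|_2=1,\ \|x_{\bar J_0}\|_1\le\sqrt s\}.$$
For real $r\ge0$, define the trimmed norm
$$|f|_{T,r}=\min_{|\Omega|\le r}\|f\|_{T\setminus\Omega}.$$
It is $1$-Lipschitz in $f$. The next lemma shows that a concentrated signal which is almost invisible on the samples must be even more concentrated.

**Lemma 4.** *Let $N\ge38^2$ and $0<e<1$. Let $T$ be a fixed set with $S_T\succeq N^{-2}I$, and let $R$ be hitting in a fixed set $W$. Suppose that $m\ge2$, $r,r'\ge0$ and*
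$$r''\ge C\,(1+r'+rs/m)\log^2m, \tag{8}$$
*where $C=C(N,e)$ is sufficiently large. With probability at least $1-1/m$, every $f\in\mathcal C$ satisfies*
$$|f|_{[m],r}\le e\ \text{ and }\ |f|_{T\cup R,r'}\le e\quad\Longrightarrow\quad|f|_{W,r''}\le N^2e.$$

*Proof.* *Step 1: a net.* Let $\mathcal C'$ consist of the $f\in\mathcal C$ with $|f|_{[m],r}\le e$ and $|f|_{T,r'}\le e$. This set does not depend on $R$. For $f=Ux\in\mathcal C'$, write $x_0=x_{J_0}$ and $x_1=x_{\bar J_0}=U_1^*f$, where $U_1$ consists of the columns in $\bar J_0$.

Choose a restriction $f'$ of $f$ to at most $r$ coordinates with $\|f-f'\|_2\le e$, and put $z=U_1^*f'$. Then $\|f'\|_1\le\sqrt r$ and $\|x_1-z\|_2\le e$.

We use Maurey's sampling argument, as in [22]. The vector $z$ lies in the convex hull of the $4m$ vectors $\sqrt{2r}\,\gamma\,U_1^*1_{\{t\}}$ with $\gamma^4=1$. Their entries have modulus $\sqrt{2r/m}$. By Hoeffding's inequality, some average of
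$$O\big((1+rs/(me^4))\log m\big)$$
of them is within $e^2/\sqrt s$ of $z$ in $\ell_\infty$. Record this average.

The restriction of $f$ to $T$ is within $e$ of an $r'$-sparse vector of norm at most one. These vectors have an $e$-net of size at most $(m+1)^{r'}(3/e)^{2r'}$. Record a corresponding net point. The logarithm of the number of possible records is at most $C_e(1+r'+rs/m)\log^2m$.

Suppose that $f$ and $\tilde f$ have the same records, and put $d=x_1-\tilde x_1$. Then
$$\|d\|_2^2\le\|d\|_1\|z-\tilde z\|_\infty+2e\|d\|_2\le4e^2+2e\|d\|_2,$$
so $\|d\|_2\le4e$. Also $\|f-\tilde f\|_T\le4e$. The bound on $S_T$ gives $\|x_0-\tilde x_0\|_2\le8Ne$, and hence $\|f-\tilde f\|_2\le12Ne$. Choosing one element for each record produces a $12Ne$-net of $\mathcal C'$.

*Step 2: one net point.* Fix $g$ in the net. Order $W$ by decreasing $|g|$, and let $W_l$ contain the first $l$ indices. We use the generalized Chernoff bound [21]: if any $j$ of $l$ events occur together with probability at most $q^j$, for all $j$, then at least $(q+a)l$ of them occur with probability at most $\exp(-2a^2l)$.

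It follows that, except with probability $m\exp(-r''/(2N^2))$,
$$|R\cap W_l|\ge l/(2N)\qquad\text{for all }r''<l\le|W|.$$
By (8) we may assume $r'\le r''/(4N)$. Deleting any $r'$ points from $R$ then leaves at least $l/(4N)$ points in each such $W_l$. On $W$, the function $|g|^2$ is a nonnegative combination of the indicators of the sets $W_l$. Therefore
$$|g|_{W,r''}\le2\sqrt N\,|g|_{R,r'}. \tag{9}$$

*Step 3: all signals.* By (8) and a union bound, (9) holds on the whole net with probability at least $1-1/m$. If $f$ satisfies both hypotheses, comparison with its net point gives
$$|f|_{W,r''}\le12Ne+2\sqrt N\,(e+12Ne)\le38N^{3/2}e\le N^2e.\qquad\square$$

### C. Proof of Theorem 2

*1) Reduction to a partition:* Paley's construction [23] and the prime number theorem in progressions give a Hadamard matrix $H$ of order $N'\ge N$, with $N'/N\to1$ as $N\to\infty$. We may assume $N'\le2N$. Given a partition $P_1,\dots,P_{N'}$ of $[m]$, set $B_{ti}=H_{ji}$ for $t\in P_j$ and $i\le N$.

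Pad $X$ with zero columns and put $X'=XH^{\mathsf T}/\sqrt{N'}$. The rows of $X'$ have the same norms as those of $X$. If $x_j'$ are its columns, then
$$\|\mathcal A(X)\|_2^2=N'\sum_j\|Ux_j'\|_{P_j}^2. \tag{10}$$
In parts 2) and 3) we write $N$ for $N'$. Thus $N\delta=\rho+o(1)<1$, where $o(1)$ refers to $N\to\infty$.

*2) The known frequencies:* Lemma 1 with $\sqrt N\le M<2\sqrt N$ gives a fixed set $T_0$ with
$$N^{-2}I\preceq S_{T_0}\preceq2N^{-1/2}I.$$
Draw $R_0$ from Lemma 3 and put $W=T_0\cup R_0$. Then $S_{\bar W}\succeq(1-6N^{-1/2})I$.

Apply Theorem 1 to $(S_{\bar W}^{-1/2}u_t)_{t\in\bar W}$. It splits $\bar W$ into $T_1,\dots,T_N$ with
$$S_{T_j}\succeq\frac{(1-\sqrt\rho-o(1))^2}N\,I.$$
Since $1-\sqrt\rho\ge\varepsilon/2$, for $N\ge N_0(\varepsilon)$ this lower bound exceeds both $(1-\varepsilon)^2(1-\sqrt\rho)^2/N$ and $N^{-2}$.

Finally, assign each point of $W$ independently and uniformly to one of $R_1,\dots,R_N$, and put $P_j=T_j\cup R_j$. Statement (a) follows from (10), for every outcome.

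*3) The unknown frequencies:* Put $r_i=m^{1-i\alpha/4}$. Let $\ell$ be the first index with $r_\ell<m^{3\alpha/4}$, so that $\ell\le4/\alpha-2$. Put $e_i=N^{4(i-\ell)-2}$. Then $e_0\ge N^{-16/\alpha}$ and $e_\ell=N^{-2}$.

For $0\le i<\ell$ we have $r_is/m=16r_{i+4}$ and $r_{i+2}\ge m^{\alpha/4}$. For large $m$, condition (8) thus holds in both of the following applications of Lemma 4.

| | $T$ | $R$ | hitting in | $r$ | $r'$ | $r''$ | $e$ |
|---|---|---|---|---|---|---|---|
| (i) | $T_0$ | $R_0$ | $[m]$ | $r_i$ | $r_{i+2}$ | $r_{i+1}$ | $N^2e_i$ |
| (ii) | $T_j$ | $R_j$ | $W$ | $r_i$ | $0$ | $r_{i+2}$ | $e_i$ |

Take $m>\ell N$. First fix an outcome of $R_0$ for which (i) holds for all $i$. This fixes $W$, and we then fix $T_1,\dots,T_N$. Each $R_j$ is hitting in $W$, so we can fix an assignment for which (ii) holds for all $i$ and $j$.

Suppose that $f=Ux\in\mathcal C$ and $\|f\|_{P_j}\le e_0$. We show by induction that $|f|_{[m],r_i}\le e_i$. This is trivial for $i=0$. If it holds for $i<\ell$, then (ii) gives $|f|_{W,r_{i+2}}\le N^2e_i$. Since $W=T_0\cup R_0$, (i) then gives $|f|_{[m],r_{i+1}}\le e_{i+1}$.

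Hence $f$ is within $e_\ell$ of a vector of $\ell_1$-norm at most $\sqrt{r_\ell}$. With $x_0$, $x_1$ and $U_1$ as in Lemma 4, we have $\|U_1x_1\|_\infty\le\sqrt{s/m}$. Consequently,
$$\|x_1\|_2^2=\langle f,U_1x_1\rangle\le\sqrt{r_\ell s/m}+e_\ell\|x_1\|_2\le4m^{-\alpha/8}+e_\ell\|x_1\|_2.$$
For large $m$ this forces $\|x_1\|_2\le2e_\ell$. The bound on $S_{T_j}$ then gives $\|x_0\|_2\le3Ne_\ell$. Thus $1=\|x\|_2\le5/N$, a contradiction.

By homogeneity, every $x\in\mathbb C^n$ and every $j$ satisfy
$$\|x\|_2\le N^{16/\alpha}\|Ux\|_{P_j}+s^{-1/2}\|x_{\bar J_0}\|_1. \tag{11}$$

*4) Decoding:* Return to the original $N$. Put $K=(2N)^{16/\alpha}$ and $D=\hat X-X$. Apply (11) to the columns of $D'$. Equation (10) and Minkowski's inequality give
$$\|D\|_F\le K\|\mathcal A(D)\|_2+s^{-1/2}\|D_{(\bar J_0)}\|_{2,1}.$$
Feasibility gives $\|\mathcal A(D)\|_2\le2\nu$. Optimality of $\hat X$ gives
$$\|D_{(\bar J_0)}\|_{2,1}\le2\|D_{(J_1)}\|_{2,1}+2\|X_{(\bar J)}\|_{2,1}\le\tfrac12\sqrt s\,\|D\|_F+2\|X_{(\bar J)}\|_{2,1}.$$
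Substituting and rearranging proves (7). □

### D. Few Channels and a Fully Known Support

When there are no unknown frequencies, translation invariance removes the need for many channels. This covers the ratio $1/8$ used in [1].

**Proposition 2.** *Let $U=F^*$, $N\ge2$ and $0<\rho=N|J_0|/n<1$. There are chips such that $\|\mathcal A(X)\|_2\ge(1-\sqrt\rho)\|X\|_F$ for every $X$ supported on $J_0$.*

*Proof.* Apply (F3) to $v_t=u_t\otimes B_t$, with independent uniform rows $B_t\in\{\pm1\}^N$. It suffices to bound the roots $\lambda_i\ge0$ of $\chi$ from below by $(1-\sqrt\rho)^2$.

The polynomial $p=\det(\sum_tz_tu_tu_t^*\otimes I_N)$ is homogeneous of degree $\rho n$ and invariant under cyclic shifts of its variables. Put
$$Q_t=\prod_{i\ne t}(1-\partial_i)p,\qquad P=Q_t-\partial_tQ_t,$$
so that $\chi(x)=P(x,\dots,x)$. Euler's identity, applied to each homogeneous term of $P$, gives
$$\sum_tz_t\partial_tP=\rho nP+\sum_t\partial_tQ_t.$$
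On the diagonal, the summands do not depend on $t$. Set
$$w=\frac{x\chi'(x)}{n\chi(x)}-\rho=\frac1n\sum_i\frac{\lambda_i}{x-\lambda_i}.$$
At $(x,\dots,x)$, with $x\ne0$ and $\chi(x)\neq0$, we obtain
$$\partial_tQ_t=w\chi,\qquad Q_t=(1+w)\chi,\qquad\partial_t^2Q_t=\Big(w-\frac{w+\rho}x\Big)\chi.$$
By (F1), $Q_t$ is real-rooted or zero as a polynomial in $z_t$. Thus $Q_t\,\partial_t^2Q_t\le(\partial_tQ_t)^2$, which reads
$$w\le(1+w)(w+\rho)/x. \tag{12}$$

If $0$ were a root, then $w$ would tend to a value in $(-\rho,0]$ as $x\uparrow0$, contradicting (12). Hence $w$ runs from $-\rho$ to $-\infty$ on $(0,\lambda_{\min})$. At the point where $w=-\sqrt\rho$, (12) gives $x\ge(1-\sqrt\rho)^2$. □

### E. Why Knowledge of the Support Is Needed

The number $m^{1-\alpha}$ in Theorem 2 cannot be replaced by a constant fraction of $m$. Arithmetic progressions have been used in a similar way against universal sampling [24].

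**Proposition 3.** *Let $U=F^*$, $N\ge2$ and $\beta,\zeta\in(0,1)$. For $n\ge n_0(\beta,\zeta)$ and any chips, there is $X\ne0$ with at most $\beta n$ nonzero rows and $\|\mathcal A(X)\|_2\le\zeta\|X\|_F$. For independent uniform chips, with probability tending to one, $X$ can be supported on the fixed band $\{i:\operatorname{dist}(i/n,\mathbb Z)\le\beta/4\}$.*

*Proof.* Fix a large integer $l$. By van der Waerden's theorem, $B_{t1}B_{t2}$ takes a constant value $\sigma$ on a progression $\Lambda\subset[n]$ of length $l$ and some step $a$. For independent chips we may take $a=1$, with probability tending to one. If $f=l^{-1/2}1_\Lambda$, the channels $(f,-\sigma f,0,\dots,0)$ produce zero output.

Let $J=\{i:\operatorname{dist}(ai/n,\mathbb Z)\le\beta/4\}$. The points $ai/n$ cover uniformly a subgroup of the circle of order at least $l-1$. Hence $|J|/n\le\beta/2+1/(l-1)\le\beta$. Outside $J$, summing a geometric series gives $|(Ff)_i|^2\le4/(nl\beta^2)$.

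Truncate both spectra to $J$. The resulting $X$ satisfies $\|\mathcal A(X)\|_2\le4/(\beta\sqrt l)$, and $\|X\|_F\ge1$ for large $l$. □

## IV. Conclusion

A Parseval frame with small vectors can be split into almost as many frames as dimension counting permits, with asymptotically optimal lower bounds. Consequently, a multiplexer whose chips are adapted to the known support can approach the Landau rate with a number of channels independent of the record length, while also recovering $m^{1-\alpha}$ unknown frequencies.

The decoder is a convex program, but our proof gives no polynomial-time design of the chips. The value of $N_0(\varepsilon)$ and the noise gain in (7) are far too large for practical use. We do not know whether Theorem 2(b) holds near the Landau rate for every $N\ge2$, or whether $m^{1-\alpha}$ can be raised to $m/\log^{O(1)}m$.
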